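\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Data-Driven Min-Max MPC without Online Noise:\\ An Exact Reformulation with Horizon $n+m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven min-max model predictive control (MPC) regulates an unknown constrained linear system using noisy offline data. The scheme of Xie, Berberich and Allg\"ower needs one gain and one quadratic Lyapunov function for all systems consistent with the data, so its conditions are only sufficient. We remove this conservatism in their setting, where the online operation is noise-free. We assume full-rank data and stabilizability of each consistent system, and we impose the constraints as strict inequalities. For $n$ states and $m$ inputs, the infinite-horizon min-max cost over all causal controllers then equals the value of a min-max problem with horizon $n+m$, whose terminal cost is the optimal cost for a known model. For every $n$ and $m$, there is an instance in which no shorter horizon is exact. The resulting scheme is feasible whenever any causal controller regulates all consistent systems within these constraints. It is recursively feasible, exponentially stabilizing, and optimal up to any prescribed factor $1+\delta$. A variant tolerates sufficiently small process noise. We do not give an efficient method for the exact problem, but we derive a semidefinite upper bound that is never worse than the existing one.
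\end{abstract}

\section{Introduction}
Model predictive control (MPC) computes each input by optimizing a prediction of the system behavior, which makes it well suited to constrained systems \cite{rawlings}. If the model is uncertain, min-max MPC optimizes against the worst model in a given set \cite{kothare,scokaert}. The approach of \cite{kothare} makes this tractable by searching for a linear feedback and a quadratic cost bound that are valid on the whole set.

The uncertainty set can be obtained from noisy measurements as the set of all systems that explain them \cite{slemma,bisoffi}. On this basis, Xie, Berberich and Allg\"ower \cite{xie} proposed a data-driven min-max MPC scheme for noise-free online operation. If their semidefinite program (SDP) is initially feasible, then it bounds the worst-case cost and yields recursive feasibility, constraint satisfaction and exponential stability. Later work covers online noise and online data \cite{xie2}, time-varying systems \cite{xie3}, integral quadratic constraints \cite{xie4} and nonlinear systems \cite{wei}. The schemes in \cite{xie,xie2}, including the adaptive one, can start only if one gain and one quadratic Lyapunov function serve all systems consistent with the offline data. Reducing this conservatism is left open in \cite[Remark 2]{xie} and again in \cite[Remark 5]{xie2}.

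A controller without conservatism has to anticipate what it will learn. Dynamic programming over sets of unfalsified hypotheses describes this in principle \cite{bertsekas}, but for an infinite horizon it leads to a fixed-point equation on a space of sets. Explicit results are available for other performance criteria. They include $\ell_2$-gain bounds for finite model sets, solutions for special system classes \cite{rantzer1,rantzer2,rantzer3}, and the minimax peak of a scalar system \cite{ho}. For constrained systems, dual MPC approximates future learning along a predicted trajectory \cite{parsi}, and multi-stage MPC stops branching its scenario tree after a chosen number of steps \cite{lucia}. Closest to our argument is the online experiment design of van Waarde \cite{waarde}, which identifies a controllable system with $n$ states and $m$ inputs from $n+m$ exact samples. It does not consider state constraints or a control cost.

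In this paper, we solve the min-max problem of \cite{xie} over all deterministic causal controllers, with the constraints imposed strictly. We assume only full-rank data and stabilizability of each consistent system, both of which follow from feasibility of the SDP in \cite{xie}. We show that the infinite-horizon problem has the same value as a problem with horizon $n+m$ (Theorem~\ref{th:exact}), and that this horizon is the smallest possible for every $n$ and $m$ (Theorem~\ref{th:sharp}). To our knowledge, both facts are new. They give the closed-loop guarantees of \cite{xie} under a condition that is also necessary, and with a cost arbitrarily close to the optimum (Theorem~\ref{th:loop}). Every cost bound above the optimum survives sufficiently small process noise, up to a term proportional to the noise energy (Theorem~\ref{th:noise}). Since the exact problem is expensive, we also give an SDP upper bound that contains the SDP of \cite{xie} as a special case (Theorem~\ref{th:sdp}).

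Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main} develops the scheme and its guarantees. Section~\ref{sec:ex} contains two analytical examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|x\|_P^2=x^\top Px$. For $H\succ0$, let $\E(H)=\{x:x^\top H^{-1}x\le1\}$. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The infimum over the empty set is $\infty$.

\subsection{System representation}
Consider the system
\begin{equation}\label{sys}
x_{t+1}=\theta_sz_t+\omega_t,\qquad \theta_s=[A_s\ \ B_s],\qquad z_t=(x_t,u_t)\in\R^d,\qquad d:=n+m,
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, $n,m\ge1$, and unknown $\theta_s$. An offline trajectory $z_0^f,\dots,z_{T-1}^f,x_T^f$ is available.

\begin{assum}\label{as1}
The offline noise satisfies $\|\omega_i^f\|^2\le\epsilon$ for all $i$, where $\epsilon\ge0$ is known.
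\end{assum}

Hence $\theta_s$ belongs to the convex set
\[
\CC=\{\theta=[A\ \ B]:\ \|x_{i+1}^f-\theta z_i^f\|^2\le\epsilon,\ i=0,\dots,T-1\}.
\]

\begin{assum}\label{as2}
The vectors $z_i^f$ span $\R^d$, and every $\theta\in\CC$ is stabilizable.
\end{assum}

The first part makes $\CC$ compact. The second part is necessary if all consistent systems are to be regulated from a neighborhood of the origin. No common stabilizing gain is required.

The symbol $\D$ always denotes a nonempty compact subset of $\CC$. Its set of successors, its slices and its neighborhoods are
\[
\D z=\{\theta z:\theta\in\D\},\qquad
\D(z,y)=\{\theta\in\D:\theta z=y\},\qquad
\D^\eta=\{\theta\in\CC:\dist(\theta,\D)\le\eta\}.
\]

\subsection{Problem setup}
As in \cite{xie}, the state is measured exactly and $\omega_t=0$ online, unless noise is mentioned explicitly. The stage cost is $l(z)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and we put $q=\lambda_{\min}(Q)$. For $S_u\succ0$ and $S_x\succeq0$, let
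\[
\UU=\{u:\|u\|_{S_u}<1\},\qquad \X=\{x:\|x\|_{S_x}<1\}.
\]
Step $t$ is \emph{admissible} if $u_t\in\UU$ and $x_{t+1}\in\X$. A trajectory is admissible if all its steps are. Theorem~\ref{th:exact}(iii) shows that using strict inequalities costs only an arbitrarily small scaling of the initial state.

A \emph{controller} is any sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. It may be nonlinear and discontinuous, and it may depend on the offline data.

\section{Exact Data-Driven Min-Max MPC}\label{sec:main}
Section~\ref{sec:problem} states the min-max problem, and Section~\ref{sec:reform} reduces it to the horizon $n+m$. The algorithm and its guarantees follow in Sections~\ref{sec:alg} and~\ref{sec:loop}. Section~\ref{sec:sdp} gives a convex upper bound.

\subsection{Min-max MPC problem}\label{sec:problem}
The problem of interest is
\begin{equation}\label{Jinf}
J_\infty(x,\D)=\inf_\pi\sup_{\theta\in\D}\sum_{k=0}^\infty l(z_k),\qquad x_{k+1}=\theta z_k,\quad x_0=x,
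\end{equation}
where $\pi$ ranges over the controllers that give an admissible trajectory for every $\theta\in\D$. In particular, $V(x,\theta):=J_\infty(x,\{\theta\})$ is the constrained optimal cost for a known model. For finite $N$, define
\begin{equation}\label{JN}
J_N(x,\D)=\inf_\pi\sup_{\theta\in\D}\Big(\sum_{k=0}^{N-1}l(z_k)+V(x_N,\theta)\Big),
\end{equation}
where the first $N$ steps must be admissible for every $\theta\in\D$. We omit the argument $\D$ when $\D=\CC$.

Problem \eqref{JN} is optimistic, since it treats the model as revealed at time $N$. An admissible step satisfies $V(x,\theta)\le l(z)+V(\theta z,\theta)$, and $V$ is a lower bound on the cost of every admissible tail. Therefore
\begin{equation}\label{mono}
\sup_{\theta\in\D}V(x,\theta)=J_0(x,\D)\le J_1(x,\D)\le\dots\le J_\infty(x,\D).
\end{equation}
All these values are nondecreasing in $\D$.

A controller consists of a first input and an independently chosen controller for each successor state. This gives the usual recursion, cf.\ \cite{bertsekas},
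\begin{equation}\label{dp}
J_{N+1}(x,\D)=\inf_uG_N((x,u),\D),\qquad
G_N(z,\D)=l(z)+\sup_{y\in\D z}J_N(y,\D(z,y)),
\end{equation}
where we set $G_N(z,\D)=\infty$ unless $u\in\UU$ and $\D z\subset\X$.

\subsection{Reformulation with horizon $n+m$}\label{sec:reform}
We will show that nearly optimal inputs form an open set, so that an informative one can always be chosen. The following four lemmas use only that $\CC$ is a compact set of stabilizable systems. The first provides a local controller. It is a discrete-time version of the switching idea of Fu and Barmish \cite{fu}.

\begin{mylem}\label{lem:loc}
There are a controller $\pi^{\rm loc}$ and constants $M\ge1$, $\lambda\in(0,1)$ such that, for all $\theta\in\CC$, all $x_0$ and all noise sequences, the closed loop $x_{t+1}=\theta z_t+\omega_t$ satisfies
\begin{equation}\label{iss}
\|z_t\|\le M\max\Big\{\lambda^t\|x_0\|,\ \max_{s<t}\lambda^{t-1-s}\|\omega_s\|\Big\}.
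\end{equation}
\end{mylem}
\begin{proof}
By stabilizability and compactness, there are $\lambda_0\in(0,1)$ and pairs $(F_j,P_j)$, $j=1,\dots,p$, with $P_j\succ0$ and the following property. Each $\theta\in\CC$ has an index $j^*$ such that $\|(A+BF_{j^*})x\|_{P_{j^*}}\le\lambda_0\|x\|_{P_{j^*}}$ for all $x$. Fix $\lambda\in(\lambda_0,1)$. The controller applies $u_t=F_jx_t$ and advances $j$ cyclically whenever $\|x_{t+1}\|_{P_j}>\lambda\|x_t\|_{P_j}$.

Choose $\kappa>0$ such that $\|\omega\|\le\kappa\|x\|$ implies $\|\omega\|_{P_j}\le(\lambda-\lambda_0)\|x\|_{P_j}$ for all $j$. Let $a$ bound all norms $\|A+BF_j\|$ on $\CC$. Call a time $s$ noisy if $\|\omega_s\|>\kappa\|x_s\|$.

Suppose that none of the times $k,\dots,t-1$ is noisy. On this interval the index cannot leave $j^*$, so it advances at most $p-1$ times. Each such step multiplies $\|x\|$ by at most $a+\kappa$. Every other step contracts the current norm $\|x\|_{P_j}$ by $\lambda$. Thus $\|x_t\|\le M_0\lambda^{t-k}\|x_k\|$ with a uniform constant $M_0$.

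At a noisy time $s$, we have $\|x_{s+1}\|\le(1+a/\kappa)\|\omega_s\|$. Take $k=s+1$ for the last noisy time $s<t$, or $k=0$ if there is none. Since there are finitely many gains, \eqref{iss} follows.
\end{proof}

Set $c=M^2\|\diag(Q,R)\|/(1-\lambda^2)>q$. Under $\pi^{\rm loc}$, inequality \eqref{iss} gives
\begin{equation}\label{loccost}
\sum_{t=0}^kl(z_t)\le c\|x_0\|^2+c\sum_{t=0}^{k-1}\|\omega_t\|^2\quad\text{for all }k.
\end{equation}
By \eqref{iss}, we can also fix $r_0>0$ such that this trajectory is admissible whenever $\|x_0\|\le r_0$ and $\|\omega_t\|\le r_0$ for all $t$.

Changing the input changes the slice of $\D$ that is revealed, and slices do not depend continuously on $(z,y)$. The next lemma provides the one-sided continuity that we need.

\begin{mylem}\label{lem:slice}
Fix $\D$, $z$ and a number $\eta_y>0$ for each $y\in\D z$. There are $\eta>0$, a finite set $Y\subset\D z$ and a map $\psi:\R^n\to Y$ with the following property. If
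\begin{equation}\label{near}
\theta\in\D^\eta,\qquad\|z'-z\|\le\eta,\qquad\|y'-\theta z'\|\le\eta,
\end{equation}
then $y=\psi(y')$ satisfies $\|y'-y\|\le\eta_y$ and $\theta\in\D(z,y)^{\eta_y}$.
\end{mylem}
\begin{proof}
For each $y\in\D z$, there is $r_y\in(0,\eta_y/2]$ such that
\begin{equation}\label{ry}
\theta\in\D^{r_y},\quad\|\theta z-y\|\le3r_y\quad\Longrightarrow\quad\theta\in\D(z,y)^{\eta_y}.
\end{equation}
Otherwise, counterexamples for $r_y\to0$ would accumulate at a point of $\D(z,y)$ while keeping a distance greater than $\eta_y$ from this set.

Choose a finite $Y$ such that the open balls with centers $y\in Y$ and radii $r_y$ cover $\D z$. Let $r=\min_{y\in Y}r_y$. Since $\CC$ is bounded, there is $\eta\in(0,r]$ such that \eqref{near} implies $\|y'-\theta z\|\le r$ and $\dist(y',\D z)\le r$.

Let $\psi(y')$ be the first $y\in Y$ with $\|y'-y\|\le2r_y$, and let it be arbitrary if there is none. Under \eqref{near}, such a $y$ exists and satisfies $\|\theta z-y\|\le3r_y$. Now \eqref{ry} applies.
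\end{proof}

\begin{mylem}\label{lem:usc}
Let $N$ be finite.
(i) If $J_N(x,\D)<\gamma$, there is $\eta>0$ such that $J_N(x',\D^\eta)<\gamma$ whenever $\|x'-x\|\le\eta$.
(ii) If $G_N(z,\D)<\gamma$, there is $\eta>0$ such that $G_N(z',\D^\eta)<\gamma$ whenever $\|z'-z\|\le\eta$.
\end{mylem}
\begin{proof}
We begin with (i) for $N=0$. Let $J_0(x,\D)<\gamma'<\gamma$. A trajectory of finite cost converges to zero. Hence each $\theta\in\D$ has a finite admissible input sequence, of some length $K$, with
\begin{equation}\label{handover}
\|x_K\|<r_0,\qquad\sum_{k=0}^{K-1}l(z_k)+c\|x_K\|^2<\gamma'.
\end{equation}
Admissibility and \eqref{handover} are finitely many strict inequalities, so they persist for $(x',\theta')$ near $(x,\theta)$. Continuing with $\pi^{\rm loc}$ shows that $V(x',\theta')<\gamma'$ for such pairs with $\theta'\in\CC$. Compactness of $\D$ gives the claim.

Next, (i) implies (ii) for the same $N$. Choose $\gamma'$ with
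\[
\sup_{y\in\D z}J_N(y,\D(z,y))<\gamma'<\gamma-l(z).
\]
Let $\eta_y$ be the radius given by (i) for $(y,\D(z,y))$ and $\gamma'$, and apply Lemma~\ref{lem:slice}. Let $\|z'-z\|\le\eta$, $y'\in\D^\eta z'$ and $y=\psi(y')$. Then $\|y'-y\|\le\eta_y$, and the whole slice $\D^\eta(z',y')$ lies in $\D(z,y)^{\eta_y}$. Thus $J_N(y',\D^\eta(z',y'))<\gamma'$. After decreasing $\eta$, we also have $u'\in\UU$, $\D^\eta z'\subset\X$ and $l(z')+\gamma'<\gamma$. This proves (ii).

Finally, (ii) for $N$ implies (i) for $N+1$ by \eqref{dp}.
\end{proof}

For a noise-free history $z_0,\dots,z_{t-1},x_t$ of some system in $\CC$, define
\[
\Z_t=\operatorname{span}\{z_0,\dots,z_{t-1}\},\qquad
\D_t=\{\theta\in\CC:\theta z_k=x_{k+1}\text{ for all }k<t\}.
\]
We call the history \emph{resolved} if $\{x_t\}\times\R^m\subset\Z_t$. The following lemma is the rank argument of \cite{waarde}, stated without controllability.

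\begin{mylem}\label{lem:rank}
If the history is resolved, then for every input sequence all $\theta\in\D_t$ produce the same trajectory from $x_t$. Otherwise, every nonempty open subset of $\R^m$ contains an input $u$ with $(x_t,u)\notin\Z_t$.
\end{mylem}
\begin{proof}
In the first case, taking differences gives $\{0\}\times\R^m\subset\Z_t$. Hence $\Z_t=\mathcal S\times\R^m$, where $\mathcal S=\operatorname{span}\{x_0,\dots,x_{t-1}\}$ contains $x_t$. All $\theta\in\D_t$ agree on $\Z_t$ and map it onto $\operatorname{span}\{x_1,\dots,x_t\}\subset\mathcal S$. The claim follows by induction over time. In the second case, $\{u:(x_t,u)\in\Z_t\}$ is empty or a proper affine subspace.
\end{proof}

We can now state the main result.

\begin{mythm}\label{th:exact}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let the online operation be noise-free. Then the following statements hold for every $x\in\R^n$.
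\begin{itemize}
\item[(i)] $J_\infty(x)=J_{n+m}(x)$.
\item[(ii)] $J_{n+m}(x)<\infty$ if and only if some controller produces, for every $\theta\in\CC$, an admissible trajectory from $x$ with $x_t\to0$.
\item[(iii)] If some controller satisfies the non-strict constraints from $x$ with cost at most $\gamma$ for every $\theta\in\CC$, then $J_{n+m}(sx)\le s^2\gamma$ for all $s\in(0,1)$.
\end{itemize}
\end{mythm}
\begin{proof}
Parts I to III prove statements (i) to (iii).

\textbf{Part I:} By \eqref{mono}, it suffices to show that $J_d(x)<\gamma$ implies $J_\infty(x)\le\gamma$. Put $\gamma_t=\gamma-\sum_{k<t}l(z_k)$. Until the history is resolved, we maintain
\begin{equation}\label{inv}
\dim\Z_t=t,\qquad J_{d-t}(x_t,\D_t)<\gamma_t.
\end{equation}
This holds at $t=0$. Suppose that it holds for an unresolved history. Then $\Z_t\ne\R^d$, so $t<d$. The set of inputs $u$ with $G_{d-t-1}((x_t,u),\D_t)<\gamma_t$ is nonempty by \eqref{dp} and open by Lemma~\ref{lem:usc}. By Lemma~\ref{lem:rank}, there is an input $u_t$ with
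\begin{equation}\label{choice}
G_{d-t-1}(z_t,\D_t)<\gamma_t,\qquad z_t\notin\Z_t.
\end{equation}
This step is admissible for all $\theta\in\D_t$. Since $\D_{t+1}=\D_t(z_t,x_{t+1})$, the definition of $G_{d-t-1}$ gives \eqref{inv} at time $t+1$, whichever successor occurs.

The history is therefore resolved at some time $t\le d$. At this time, \eqref{mono} and \eqref{inv} give $V(x_t,\theta)<\gamma_t$ for all $\theta\in\D_t$. Pick one such model and an admissible input sequence for it with cost below $\gamma_t$. By Lemma~\ref{lem:rank}, this sequence has the same effect on all models in $\D_t$. Every choice depended only on the history. We have thus constructed a controller that is admissible with cost below $\gamma$ for every $\theta\in\CC$.

\textbf{Part II:} If $J_d(x)<\infty$, the controller of Part I has finite cost, so $x_t\to0$. For the converse, we show by induction on $N$ that $J_N(x,\D)<\infty$ whenever some controller gives admissible trajectories from $x$ to zero for all $\theta\in\D$.

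For $N=0$, each $V(x,\theta)$ is finite, because one can switch to $\pi^{\rm loc}$ once $\|x_t\|\le r_0$. Lemma~\ref{lem:usc}, applied to $\{\theta\}$, bounds $V(x,\cdot)$ near $\theta$. By compactness, it is bounded on $\D$.

For the induction step, let $z$ be the first state-input pair of the controller. By hypothesis, $b_y:=J_N(y,\D(z,y))+1$ is finite for each $y\in\D z$. Take the radii $\eta_y$ of Lemma~\ref{lem:usc} for the bounds $b_y$, and apply Lemma~\ref{lem:slice} with $z'=z$. This gives $J_{N+1}(x,\D)\le l(z)+\max_{y\in Y}b_y<\infty$.

\textbf{Part III:} The controller $u_t=s\,\pi_t(x_0/s,\dots,x_t/s)$ scales every trajectory by $s$. The scaled trajectories are admissible and cost at most $s^2\gamma$. The claim follows from \eqref{mono}.
\end{proof}

\begin{remark}
That $n+m$ suitably chosen samples identify a controllable system is due to \cite{waarde}. Theorem~\ref{th:exact} shows that this speed of learning is compatible with robust constraint satisfaction and an arbitrarily small loss in worst-case cost. Perturbing an input changes the information on which all later decisions rest, and Lemmas~\ref{lem:slice} and~\ref{lem:usc} control this effect.
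\end{remark}

\begin{remark}
Theorem~\ref{th:exact} makes \eqref{Jinf} finite-dimensional. We treat the terminal cost by the standard argument for constrained linear quadratic control \cite{chmielewski}. Let $P_\theta\succ0$ solve the Riccati equation for $\theta$, so that $P_\theta\preceq cI$ by \eqref{loccost}. Choose $\alpha>0$ such that $l(z)\le\alpha$ implies $z\in\X\times\UU$. The unconstrained optimal trajectory is then admissible whenever $\|x\|_{P_\theta}^2\le\alpha$. A trajectory with cost below $\gamma$ enters this set within $K=\lceil c\gamma/(q\alpha)\rceil$ steps, and switching to the unconstrained optimum there does not increase its cost. Hence $J_\infty(x_0)<\gamma$ is equivalent to
\[
\exists\gamma'<\gamma\ \ \exists u_0\ \forall x_1\cdots\exists u_{d-1}\ \forall x_d\ \forall\theta\ \exists u_d,\dots,u_{d+K-1}:\ \Psi.
\]
Here $\Psi$ states that, if $\theta\in\D_d$, then the $d+K$ steps under $\theta$ are admissible, $\|x_{d+K}\|_{P_\theta}^2\le\alpha$, and $\sum_{k<d+K}l(z_k)+\|x_{d+K}\|_{P_\theta}^2<\gamma'$. These conditions are semialgebraic. For rational problem data, the sentence is therefore decidable \cite{tarski}, and a valid bound $P_\theta\preceq cI$ can be found in the same way. We do not claim that this procedure is efficient.
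\end{remark}

\subsection{Receding-horizon algorithm}\label{sec:alg}
The algorithm has two modes. The first solves min-max problems with a shrinking horizon and lasts at most $n+m$ steps. The second is nominal receding-horizon control.

For the second mode, let $\bar V(x,\theta)\le V(x,\theta)$ be the known-model optimal cost under the non-strict constraints. If it is finite, it is attained. Indeed, the feasible input sequences form a compact set in the product topology, on which the cost is lower semicontinuous.

\medskip
\noindent\textbf{Algorithm 1} (tolerance $\delta>0$; if $x_0=0$, apply $u_t\equiv0$).
\begin{enumerate}
\item Set $t=0$, $\D_0=\CC$, $\Z_0=\{0\}$ and $\gamma_0=(1+\delta)J_d(x_0)$.
\item While the history is unresolved, apply an input satisfying \eqref{choice}. Measure $x_{t+1}$, compute $\D_{t+1}$, $\Z_{t+1}$ and $\gamma_{t+1}=\gamma_t-l(z_t)$, and increase $t$.
\item Fix any $\hat\theta\in\D_t$. At this and every later time, apply the first input of a minimizer for $\bar V(x_t,\hat\theta)$.
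\end{enumerate}

\subsection{Closed-loop guarantees}\label{sec:loop}
The next theorem gives the guarantees of \cite[Theorem 3]{xie} together with near-optimality. By Theorem~\ref{th:exact}(ii), its feasibility condition holds whenever any controller regulates all systems in $\CC$ admissibly.

\begin{mythm}\label{th:loop}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let the online operation be noise-free, and let $J_d(x_0)\le\bar\gamma<\infty$. For every $\theta_s\in\CC$, Algorithm 1 has the following properties.
\begin{itemize}
\item[(i)] Its problems are feasible at all times.
\item[(ii)] $\|u_t\|_{S_u}\le1$ and $\|x_{t+1}\|_{S_x}\le1$ for all $t\ge0$.
\item[(iii)] $\sum_{t\ge0}l(z_t)\le(1+\delta)J_\infty(x_0)$ and $\sum_{t\ge d}l(z_t)=\bar V(x_d,\theta_s)$.
\item[(iv)] The origin is exponentially stable. With $\beta=(1+\delta)\max\{c,\bar\gamma/r_0^2\}$,
\[
\|x_t\|^2\le\frac\beta q\Big(1-\frac q\beta\Big)^{t-d}\|x_0\|^2\quad\text{for all }t\ge0.
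\]
\end{itemize}
\end{mythm}
\begin{proof}
We may assume $x_0\ne0$. Then $0<J_d(x_0)<\gamma_0$.

\textbf{Part I:} The proof of Theorem~\ref{th:exact} shows that step 2 is feasible and admissible, and that it ends at a time $t_*\le d$ with $\bar V(x_{t_*},\theta_s)<\gamma_{t_*}$. From then on, $\hat\theta$ predicts the true system exactly by Lemma~\ref{lem:rank}. By the principle of optimality, $v_t:=\bar V(x_t,\theta_s)$ satisfies
\begin{equation}\label{decrease}
v_{t+1}=v_t-l(z_t),\qquad t\ge t_*.
\end{equation}
In particular, $v_t$ stays finite. This proves (i) and (ii). Summing \eqref{decrease} shows that the total cost is at most $\gamma_0=(1+\delta)J_\infty(x_0)$.

\textbf{Part II:} For $\|x\|\le r_0$, both $J_d(x)$ and $\bar V(x,\theta_s)$ are at most $c\|x\|^2$ by \eqref{loccost}. In particular, the scheme is feasible near the origin. We also have $v_t\le\gamma_0\le(1+\delta)\bar\gamma$. Treating states inside and outside the ball of radius $r_0$ separately gives $\gamma_0\le\beta\|x_0\|^2$ and $v_t\le\beta\|x_t\|^2$.

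Now \eqref{decrease} yields $v_{t+1}\le(1-q/\beta)v_t$. Since $q\|x_t\|^2\le\gamma_0$ for all $t$ and $q\|x_t\|^2\le v_t$ for $t\ge d$, statement (iv) follows. Finally, $v_t\to0$ and \eqref{decrease} give the second claim of (iii).
\end{proof}

Algorithm 1 uses exact rank tests, which noise would invalidate. The next theorem shows that its cost can nevertheless be approached by a robust controller.

\begin{mythm}\label{th:noise}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\mathcal K\subset\R^n$ be a nonempty compact set on which $J_d<\gamma$. There are $\sigma>0$ and a controller with the following property. For all $\theta_s\in\CC$, $x_0\in\mathcal K$ and online noise with $\|\omega_t\|\le\sigma$, the trajectory of \eqref{sys} is admissible, satisfies \eqref{iss} with a possibly larger uniform constant $M$, and obeys
\[
\sum_{t=0}^kl(z_t)\le\gamma+c\sum_{t=0}^{k-1}\|\omega_t\|^2\quad\text{for all }k.
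\]
The controller is a finite decision tree of stored inputs, which branches only at times $t\le n+m$, followed by $\pi^{\rm loc}$.
\end{mythm}
\begin{proof}
Call $(x,\D)$ \emph{$g$-safe} if there are $\eta>0$ and a finite decision tree with the following property. Whenever $\|x_0-x\|\le\eta$, $\theta\in\D^\eta$ and $\|\omega_t\|\le\eta$, the tree stops after some number $K$ of admissible steps with
\[
\|x_K\|\le r_0,\qquad\sum_{t<K}l(z_t)+c\|x_K\|^2\le g.
\]

\textbf{Part I:} We claim that $(x_t,\D_t)$ is $g$-safe for every noise-free history with $\dim\Z_t=t$ and $J_{d-t}(x_t,\D_t)<g$. We use backward induction on $t$.

Suppose that the history is resolved, as it always is for $t=d$. By \eqref{mono} and Lemma~\ref{lem:rank}, one admissible input sequence satisfies \eqref{handover} with $\gamma'=g$ for all $\theta\in\D_t$. Since $\D_t$ is compact, these strict inequalities persist under small changes of the state and the model, and under small noise.

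Otherwise, choose $z=(x_t,u)\notin\Z_t$ with $G_{d-t-1}(z,\D_t)<g$, as in \eqref{choice}. Choose $g'$ with $G_{d-t-1}(z,\D_t)<l(z)+g'<g$. By induction, each pair $(y,\D_t(z,y))$ with $y\in\D_tz$ is $g'$-safe with some radius $\eta_y$. Take $\eta$, $Y$ and $\psi$ from Lemma~\ref{lem:slice}. The new tree applies $u$, measures the successor $y'$, and continues with the tree of $\psi(y')$. Decrease $\eta$ so that $\eta\le\min_{y\in Y}\eta_y$ and so that \eqref{near} implies $y'\in\X$ and $l(z')+g'\le g$. By Lemma~\ref{lem:slice}, the state and the true model then meet the requirements of the selected subtree. This proves the claim.

\textbf{Part II:} Put $r_1=\min\{r_0,\sqrt{\gamma/c}\}$. If $\|x_0\|<r_1$, use $\pi^{\rm loc}$ from the start. By Part I with $t=0$, finitely many balls cover the rest of $\mathcal K$, each with a tree for the bound $\gamma$ and the whole set $\CC$. Run such a tree and then $\pi^{\rm loc}$. Let $\sigma$ be the minimum of $r_0$ and the radii of these balls.

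Admissibility follows from the choice of $r_0$, and the cost bound follows from \eqref{loccost}. A tree runs for a bounded time with bounded states and inputs, and only if $\|x_0\|\ge r_1$. Hence \eqref{iss} holds after enlarging $M$.
\end{proof}

\begin{remark}
Taking $\omega=0$ shows that no $\gamma<J_d(x_0)$ is possible in Theorem~\ref{th:noise}. The gain $c$ does not depend on $\gamma$. The margin $\sigma$ does, and we give no explicit estimate of it. For a prescribed level of online noise, Theorem~\ref{th:noise} therefore does not replace the sufficient conditions of \cite{xie2}.
\end{remark}

\subsection{An upper bound based on an SDP}\label{sec:sdp}
The terminal cost in \eqref{JN} allows each model its own controller. This freedom can be used in a convex program. Cover $\CC$ by cells $\CC_j=\{\theta\in\CC:\|\theta-\theta_j\|\le h_j\}$, $j=1,\dots,p$, and define
\[
\Pi(\tau)=\sum_{i=0}^{T-1}\tau_i\left(\begin{bmatrix}\epsilon I&0\\0&0\end{bmatrix}-\begin{bmatrix}x_{i+1}^f\\-z_i^f\end{bmatrix}\begin{bmatrix}x_{i+1}^f\\-z_i^f\end{bmatrix}^\top\right),\qquad
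N_j=\begin{bmatrix}h_j^2I&0\\0&0\end{bmatrix}-\begin{bmatrix}\theta_j\\-I\end{bmatrix}\begin{bmatrix}\theta_j\\-I\end{bmatrix}^\top.
\]
For $\tau\ge0$, we have $[I\ \theta]\Pi(\tau)[I\ \theta]^\top\succeq0$ on $\CC$. Likewise, $[I\ \theta]N_j[I\ \theta]^\top\succeq0$ on $\CC_j$.

For symmetric $H,H^+$ and $\Phi^\top=[L^\top R^{1/2}\ \ HQ^{1/2}]$, let $\mathcal L(H,L,H^+,\Pi)$ denote the linear matrix inequalities
\begin{subequations}
\begin{gather}
\begin{bmatrix}
\begin{bmatrix}-H^+&0\\0&0\end{bmatrix}+\Pi&\begin{bmatrix}0\\H\\L\end{bmatrix}&0\\
\begin{bmatrix}0&H&L^\top\end{bmatrix}&-H&\Phi^\top\\
0&\Phi&-\gamma I
\end{bmatrix}\prec0,\label{lmi1}\\
\begin{bmatrix}H&L^\top\\L&S_u^{-1}\end{bmatrix}\succeq0,\qquad S_x^{1/2}H^+S_x^{1/2}\preceq I.\label{lmi2}
\end{gather}
\end{subequations}
The SDP of \cite{xie} minimizes $\gamma$ subject to $x_0\in\E(H)$ and $\mathcal L(H,L,H,\Pi(\tau))$. Its state constraint is printed there as $S_x\succeq H^{-1}$. Constraint satisfaction requires the reverse inequality, as used in \cite{xie2}, and we always refer to this corrected form.

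We propose to minimize $\gamma$ over $H_k,L_k,\hat H_j,\hat L_j$ and multipliers $\tau^k,\hat\tau^j,\nu_j\ge0$, subject to
\begin{equation}\label{sdp}
\begin{gathered}
\begin{bmatrix}1&x_0^\top\\x_0&H_0\end{bmatrix}\succeq0,\qquad
\mathcal L(H_k,L_k,H_{k+1},\Pi(\tau^k)),\quad k=0,\dots,d-1,\\
H_d\preceq\hat H_j,\qquad
\mathcal L(\hat H_j,\hat L_j,\hat H_j,\Pi(\hat\tau^j)+\nu_jN_j),\quad j=1,\dots,p.
\end{gathered}
\end{equation}
Time-varying quadratic bounds with a single stationary tail are known, see, e.g., \cite{gramlich}. In \eqref{sdp}, each cell has its own tail.

\begin{mythm}\label{th:sdp}
Let Assumption~\ref{as1} hold, and let the online operation be noise-free.
\begin{itemize}
\item[(i)] If the SDP of \cite{xie} is feasible with value $\gamma$, then Assumption~\ref{as2} holds and \eqref{sdp} is feasible with the same $\gamma$ for every cover.
\item[(ii)] Let Assumption~\ref{as2} hold and \eqref{sdp} be feasible. Then $J_d(x_0)<\gamma$. Step 2 of Algorithm 1 can be replaced by $u_t=L_t'H_t^{-1}x_t$ with suitable $L_t'$ arbitrarily close to $L_t$. For all initial states in $\E(H_0)$, this controller is well defined, satisfies the constraints as in Theorem~\ref{th:loop}(ii), has cost at most $\gamma$, and stabilizes the origin exponentially.
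\item[(iii)] Under Assumption~\ref{as2}, there is a cover for which \eqref{sdp} is feasible for all $x_0$ in a neighborhood of the origin.
\end{itemize}
\end{mythm}
\begin{proof}
We first recall the computation of \cite{xie}. Suppose that $[I\ \theta]\Pi[I\ \theta]^\top\succeq0$. Multiply \eqref{lmi1} by $\diag([I\ \theta],I,I)$ from the left and by its transpose from the right, and drop this semidefinite term. We obtain $H,H^+\succ0$. With $F=LH^{-1}$, a Schur complement gives
\begin{equation}\label{lyap}
\gamma(A+BF)^\top(H^+)^{-1}(A+BF)-\gamma H^{-1}+Q+F^\top RF\prec0.
\end{equation}

\textbf{Part I:} A diagonal block of \eqref{lmi1} gives $\sum_i\tau_iz_i^f(z_i^f)^\top\succ0$, and \eqref{lyap} with $H^+=H$ gives stabilizability. To satisfy \eqref{sdp}, use the same $H,L,\tau$ everywhere and set $\nu_j=0$.

\textbf{Part II:} Multiplying $L$ by a factor slightly below one preserves \eqref{lmi1} and makes the first inequality in \eqref{lmi2} strict. Do this for all $L_k$ and $\hat L_j$. By \eqref{lmi2} and \eqref{lyap}, the corresponding step from $x\in\E(H)$ is then admissible and ends in $\E(H^+)$.

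For $\theta\in\CC_j$, apply the gains $L_kH_k^{-1}$ for $k=t,\dots,d-1$ and then $\hat L_j\hat H_j^{-1}$ forever. Summing \eqref{lyap} and using $H_d\preceq\hat H_j$ gives
\begin{equation}\label{Vbound}
V(x,\theta)\le\gamma x^\top H_t^{-1}x\qquad\text{for }x\in\E(H_t),\quad t\le d.
\end{equation}
The first $d$ gains do not depend on $j$, so $J_d(x_0)\le\gamma$. Since $\gamma$ occurs only in strict inequalities, it can be decreased slightly. Thus $J_d(x_0)<\gamma$.

If $x_t=0$ in closed loop, apply zero inputs from then on. Otherwise, the map $L\mapsto LH_t^{-1}x_t$ is open, and all inequalities involving $L_t$ are strict. For an unresolved history, Lemma~\ref{lem:rank} therefore gives a nearby $L_t'$ that satisfies them and yields $z_t\notin\Z_t$. The history is resolved by time $d$. By \eqref{lyap} and \eqref{Vbound}, step 3 is feasible and the total cost is at most $\gamma x_0^\top H_0^{-1}x_0\le\gamma$. The proof of Theorem~\ref{th:loop} now applies with $\beta=\max\{c,\gamma/r_0^2,\gamma\|H_0^{-1}\|\}$.

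\textbf{Part III:} Set $\gamma=1$ and ignore \eqref{lmi2} at first. By Schur complements, \eqref{lmi1} is equivalent to $H-\Phi^\top\Phi\succ0$ together with
\begin{equation}\label{schur}
\diag(-H^+,\Gamma)+\Pi\prec0,\qquad
\Gamma=\begin{bmatrix}H\\L\end{bmatrix}(H-\Phi^\top\Phi)^{-1}\begin{bmatrix}H\\L\end{bmatrix}^\top.
\end{equation}
Take any $\theta_j\in\CC$ as a center. By stabilizability, \eqref{lyap} has a solution with $H^+=H\succ0$ for this model. Equivalently, $H-\Phi^\top\Phi\succ0$ and $\theta_j\Gamma\theta_j^\top\prec H$. So $\diag(-H,\Gamma)$ is negative definite on the range of $[I\ \theta_j]^\top$. For $h_j=0$, this range is the kernel of $N_j\preceq0$. By Finsler's lemma, \eqref{schur} holds with $\Pi=\nu_jN_j$ for large $\nu_j$, and it persists for small $h_j>0$. Finitely many of these cells cover $\CC$.

Choose $H_d\succ0$ below all $\hat H_j$ and proceed backward. The lower right block of $\Pi(\mathbf1)$ is negative definite. Hence $\diag(-H_{k+1},0)+\Pi(\tau^k)\prec0$ when $\tau^k$ is a small positive multiple of $\mathbf1$. For $L_k=0$ and $H_k=hI$, we have $\Gamma=O(h)$, so \eqref{lmi1} holds for small $h>0$.

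Finally, multiply all variables, including $\gamma$, by a small positive number. This preserves \eqref{lmi1} and $H_d\preceq\hat H_j$, and it enforces \eqref{lmi2}. The result is feasible for all $x_0\in\E(H_0)$.
\end{proof}

The size of \eqref{sdp} is polynomial in $n$, $m$, $T$ and $p$. The number of cells needed in (iii) may be large, and we do not claim that the value of \eqref{sdp} approaches $J_\infty$.

\section{Examples}\label{sec:ex}

\subsection{Comparison with the existing scheme}
Let $n=m=1$, $\epsilon=Q=R=S_u=1$ and $S_x=0$. For $\bar a>0$, the data $x^f=(1/\bar a,0,3)$ and $u^f=(0,2)$ give $\CC=\{[a\ \ b]:|a|\le\bar a,\ 1\le b\le2\}$.

For every input, some model in $\CC$ gives $|\theta z|\ge\bar a|x|$. Suppose that a feedback and a finite function $\tilde V\ge0$ satisfy $\tilde V(\theta z)-\tilde V(x)\le-l(z)$ for all $\theta\in\CC$ on a robustly invariant set. Choosing such a model at every step yields $\tilde V(x)\ge x^2\sum_{k\ge0}\bar a^{2k}$. The SDP of \cite{xie} therefore has value at least $x^2/(1-\bar a^2)$ for $\bar a<1$, and it is infeasible for $\bar a\ge1$. Allowing nonlinear feedback and nonquadratic bounds in this decrease condition would not help.

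Now let $\bar a\le1$, $\varphi=(1+\sqrt5)/2$ and $0<|x|<\varphi$. The input $u_0=0$ reveals $a$. Afterwards, $u_t=-ax_t/\varphi$ is admissible and gives $|x_{t+1}|\le\varphi^{-2}|x_t|$ for all $b\in[1,2]$. Hence
\[
J_2(x)\le x^2+\frac{1+\varphi^{-2}}{1-\varphi^{-4}}\,x^2=(1+\varphi)x^2<2.62\,x^2.
\]
The ratio of the bound of \cite{xie} to $J_2$ is thus unbounded as $\bar a\uparrow1$.

For $\bar a=2$, the exact problem is feasible precisely when $|x|<1/2$. For such $x\ne0$, the inputs $u_0=0$ and $u_1=-ax_1/2$ are admissible and give $|x_2|\le2|x|<1$. With the model known, $u_t=-(1+\eta)ax_t/(2b)$ is then admissible for small $\eta>0$ and contracts the state by $1-\eta$. If $|x|\ge1/2$, then $b=1$ and one of $a=\pm2$ give $|x_1|\ge1$, after which no admissible input decreases $|x_t|$.

\subsection{The horizon cannot be shortened}
Although identification needs $n+m$ samples, one might expect optimal control to need fewer. The next example shows that this is false in general. Input saturation forces the optimal trajectory through $n+m$ independent directions, and the uncertainty is hidden in the last one.

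\begin{mythm}\label{th:sharp}
For all $n,m\ge1$, there are weights, constraints, an initial state $x_0$, and a single offline trajectory satisfying Assumptions~\ref{as1} and~\ref{as2}, such that $J_{n+m-1}(x_0)<J_\infty(x_0)$.
\end{mythm}
\begin{proof}
Part I analyzes a nominal system with optimal cost $v$. Parts II and III construct a set $\D$ with $J_{d-1}(x_0,\D)\le v<J_\infty(x_0,\D)$. Part IV generates the data.

\textbf{Part I:} For small $\kappa>0$, define $\theta^+=[A\ \ B]$ by
\[
Ae_i=e_{i+1}\quad(i<n),\qquad Ae_n=\tfrac12e_n,\qquad B=\kappa e_n\mathbf1^\top.
\]
Let $Q=I$, $R=\kappa R_0$ with $R_0=\diag(1,\dots,m)$, $S_u=I$ and $S_x=0$. Let $x_0=s_0e_1$, where $\frac23s_0\|R_0^{-1}\mathbf1\|=\frac34\,2^m$. Write $\xi=e_n^\top x$. The other $n-1$ coordinates do not depend on the input and vanish from time $n-1$ on.

Let $\bar z_t=(\bar x_t,\bar u_t)$ be the optimal trajectory for $v:=\bar V(x_0,\theta^+)$, which is finite because $A$ is Schur stable. For $t\ge n-1$, the free response is $\xi_t^0=s_02^{n-1-t}$. As a function of $u\in\ell_2$, the cost equals
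\[
\text{const}+\kappa\Big[\sum_t\big(2a_t\mathbf1^\top u_t+\|u_t\|_{R_0}^2\big)+\kappa\|\mathcal Gu\|_{\ell_2}^2\Big],\qquad
a_t=\sum_{k\ge0}2^{-k}\xi_{t+1+k}^0,
\]
where $\mathcal G$ is a bounded operator that does not depend on $\kappa$. Under $\|u_t\|\le1$, the sum over $t$ alone is minimized by $u_t^0=-a_t(R_0+\mu_tI)^{-1}\mathbf1$, with Lagrange multipliers $\mu_t\ge0$. Strong convexity gives $\|\bar u-u^0\|_{\ell_2}^2\le\kappa\|\mathcal Gu^0\|_{\ell_2}^2$, which tends to zero with $\kappa$.

For $t\ge n-1$, we have $a_t=\frac23\xi_t^0$ and $a_t\|R_0^{-1}\mathbf1\|=\frac34\,2^{d-1-t}$. Hence $\mu_{n-1}>\dots>\mu_{d-2}>\mu_{d-1}=0$, and $\|u_t^0\|\le\frac34$ for $t\ge d-1$. The $m+1$ vectors
\[
(\xi_t^0,u_t^0)=\xi_t^0\Big(1,-\frac{2/3}{1+\mu_t},\dots,-\frac{2/3}{m+\mu_t}\Big),\qquad t=n-1,\dots,d-1,
\]
are linearly independent. Indeed, a nontrivial combination of the functions $1,(1+\mu)^{-1},\dots,(m+\mu)^{-1}$ has at most $m$ zeros. The first $n-1$ coordinates of $\bar z_0,\dots,\bar z_{n-2}$ are also independent. For small $\kappa$, the vectors $\bar z_0,\dots,\bar z_{d-1}$ therefore form a basis of $\R^d$.

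For small $\kappa$, we also have $\|\bar u_t\|\le0.8$ for all $t\ge d-1$. By convexity, this tail is the unconstrained optimum. It has the form $\bar u_t=f\bar\xi_t$ and costs $P\bar\xi_{d-1}^2$, where
\[
P=\frac{1+\|f\|_R^2}{1-\rho^2},\qquad\rho=\tfrac12+\kappa\mathbf1^\top f.
\]
Put $g=\bar u_{n-1}/\bar\xi_{n-1}$ and $\rho_g=\frac12+\kappa\mathbf1^\top g$. As $\kappa\to0$, the gains $f$ and $g$ stay bounded and $P\to4/3$. Fix $\kappa$ so small that, in addition,
\begin{equation}\label{kappa}
\rho,\rho_g\in(0,1),\qquad0<\bar\xi_{d-1}<\bar\xi_{n-1},\qquad1+\max\{\|f\|_R^2,\|g\|_R^2\}<P.
\end{equation}

\textbf{Part II:} Define $\zeta\in\R^d$ by
\begin{equation}\label{zeta}
\zeta^\top\bar z_t=0\quad(t\le d-2),\qquad\zeta^\top\bar z_{d-1}=\bar\xi_{d-1},
\end{equation}
and let $\theta(s)=\theta^+-se_n\zeta^\top$. Under $\bar u_0,\dots,\bar u_{d-2}$, all these models produce $\bar x_0,\dots,\bar x_{d-1}$. On the line $\R e_n$, the feedback $u=f\xi$ multiplies $\xi$ by $\rho-s$. The feedback $u=g\xi$ multiplies it by $\rho_g$, because $n-1\le d-2$. In particular, every $\theta(s)$ is stabilizable.

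Choose $\bar s>\rho$ with $(\rho-\bar s)^2\bar\xi_{d-1}^2>v$, and put $\theta^-=\theta(\bar s)$. Stabilizability is an open property, so the segment from $\theta^+$ to $\theta^-$ has a compact neighborhood $\mathcal N$ of stabilizable models. We use Lemma~\ref{lem:usc} with $\mathcal N$ in place of $\CC$. It shows that $V$ is jointly upper semicontinuous.

Let $W(\theta)$ be the cost of the $d-1$ steps with inputs $\bar u_0,\dots,\bar u_{d-2}$ under $\theta$, plus $V(x_{d-1},\theta)$. Then $W(\theta^+)=v$. We claim that $W(\theta(s))<v$ for $0<s\le\bar s$. For $s\le\rho$, the gain $f$ is admissible and gives a smaller tail cost, since $0\le\rho-s<\rho$. For $s>\rho$, a convex combination of $f$ and $g$ steers $\bar x_{d-1}$ to zero in one step. By \eqref{kappa}, this step is admissible and costs less than $P\bar\xi_{d-1}^2$.

For small $r>0$, the compact convex set
\[
\D=\{\theta^++\nu(\theta^--\theta^++e_nw^\top):\ 0\le\nu\le1,\ \|w\|\le r\}
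\]
lies in the interior of $\mathcal N$. Its elements differ from $\theta^+$ only in the last row. For such models near $\theta^+$, using the gain $f$ in the tail gives a smooth upper bound on $W$. This bound equals $v$ at $\theta^+$, and its derivative in the direction $\theta^--\theta^+$ is negative because $\rho>0$. Hence there is $\nu_0>0$ such that $W\le v$ on the part of $\D$ with $\nu\le\nu_0$, for all small $r$. The remaining part lies within distance $r$ of a compact segment on which $W<v$. By upper semicontinuity, $W\le v$ on all of $\D$ for small $r$.

Apply the admissible inputs $(1-\eta)\bar u_t$, $t\le d-2$, and let $\eta\downarrow0$. Upper semicontinuity and compactness of $\D$ give $J_{d-1}(x_0,\D)\le v$.

\textbf{Part III:} Suppose that there are admissible controllers $\pi^k$ with worst-case cost at most $v+1/k$ on $\D$. By strong convexity, their trajectories $z_t^k$ for the model $\theta^+$ converge to $\bar z_t$. For large $k$, define $\zeta_k$ by $\zeta_k^\top z_t^k=0$ for $t\le d-2$ and $\zeta_k^\top z_{d-1}^k=\bar\xi_{d-1}$. Then $\zeta_k\to\zeta$, so $\theta^k=\theta^+-\bar se_n\zeta_k^\top$ lies in $\D$ for large $k$.

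By causality, $\pi^k$ produces the same pairs $z_0^k,\dots,z_{d-1}^k$ for $\theta^k$ as for $\theta^+$. The next value $\xi_d$ under $\theta^k$ tends to $(\rho-\bar s)\bar\xi_{d-1}$, whose square exceeds $v$. This contradicts the cost bound. Thus $J_\infty(x_0,\D)>v$.

\textbf{Part IV:} By Lemma~\ref{lem:usc}, there is $\eta>0$ with $J_{d-1}(x_0,\D^\eta)<J_\infty(x_0,\D)$. We take $\eta$ so small that $\mathcal N$ contains all matrices within distance $\eta$ of $\D$. It suffices to find a trajectory of $\theta^+$ with $\epsilon=1$ and $\D\subset\CC\subset\D^\eta$. Then $\CC$ is bounded and consists of stabilizable models, so Assumption~\ref{as2} holds. Monotonicity in the model set gives the theorem.

Call a transition $(z,y)$ harmless if $\|y-\theta z\|\le1$ for all $\theta\in\D$. The set $\D$ is convex and varies in one row only. Hence each $\theta\notin\D$ has a vector $z$ with $\theta z\notin\D z$. The compact convex set $\D z$ lies in closed balls of arbitrarily large radius that exclude $\theta z$. Rescaling such a ball to radius one gives a harmless transition with
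\[
\|z\|\le\tfrac14,\qquad\|y\|\le2,\qquad\|y-\theta z\|>1.
\]
Finitely many of these transitions exclude the compact set $\{\theta:\dist(\theta,\D)=\eta\}$. Since $\CC$ is convex, any harmless data containing them satisfy $\D\subset\CC\subset\D^\eta$.

It remains to join these transitions into one trajectory. The states $\bar x_0,\dots,\bar x_{n-1}$ form a basis of $\R^n$, so $F\bar x_t=\bar u_t$ for $t\le n-1$ defines a gain $F$. By \eqref{zeta}, $\zeta^\top(x,Fx)=0$ for all $x$. The matrix $A+BF$ is triangular with diagonal $(0,\dots,0,\rho_g)$, so it is Schur stable.

After each selected transition $(z,y)$, run $\theta^+$ without noise from $y$ under $u=Fx$. The resulting pairs $z'$ tend to zero and satisfy $\|z'\|\le b$ for a constant $b$ that does not depend on $r$ or $\eta$. We may therefore assume that $r\le1/(2b)$ was chosen in Part II. Then $\|(\theta-\theta^+)z'\|\le\frac12$ for all $\theta\in\D$, so these transitions are harmless. Once $\|\theta^+z'\|\le\frac14$, replace this successor by the initial state of the next selected transition. This moves it by at most $\frac12$, so the transition remains harmless. Since $\theta^+\in\D$, the whole sequence is a trajectory of $\theta^+$ with $\|\omega_i^f\|\le1$.
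\end{proof}

\section{Conclusion}\label{sec:con}
We studied data-driven min-max MPC with noise-free online operation, full-rank data, stabilizable consistent systems and strict constraints. In this setting, the infinite-horizon problem over all causal controllers reduces exactly to the horizon $n+m$, and no shorter horizon works in general. The resulting scheme has the closed-loop guarantees of \cite{xie} on the largest possible set of initial states, with a cost arbitrarily close to the optimum. A variant tolerates sufficiently small process noise, and an SDP version contains the SDP of \cite{xie} as a special case. Efficient methods for the exact problem and explicit noise margins remain open.

\end{document}
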